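# Five Sixths Is the Approximation Threshold of Feasible Interval Constrained 3-Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *interval constrained coloring* problem, the positions of a line must be colored so that each of several given intervals contains a prescribed number of positions of every color. The problem models hydrogen-deuterium exchange experiments on proteins, where the usual number of colors is three. On feasible three-color instances, it was known how to satisfy 5/16 of the intervals, and that some unspecified fraction below 1 is NP-hard to reach.

We show that the threshold is exactly 5/6. Whenever the natural linear program of a three-color instance is feasible, we find in polynomial time a coloring that satisfies at least 5/6 of the intervals and misses no requirement by more than one. For every ε > 0, it is NP-hard to satisfy a 5/6 + ε fraction of the intervals of a feasible instance, even if the others may be violated arbitrarily. On noisy three-color instances with m intervals, the same rounding achieves total deviation at most (4/3)OPT + m/3, and the coefficient of m is optimal unless P = NP. The hardness proof rests on a sharp linearity test over the integers, which we analyze using submodularity.

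## 1 Introduction

The problem studied here comes from the analysis of protein structure. In heavy water, the residues of a protein exchange hydrogen for deuterium at rates that reflect their exposure to the solvent. A mass spectrometer cannot observe single residues. It reports, for each of many overlapping fragments, how many residues are slow, medium and fast. The task is to recover a rate for every residue from these totals [1,2].

Formally, an instance with k colors consists of a set $\mathcal I$ of m intervals of $[n]$. Each $I\in\mathcal I$ has a requirement $r(I)\in\mathbb Z_{\ge0}^k$ whose entries add up to $|I|$. For a coloring $\chi:[n]\to[k]$, let $N_\chi(I)$ be the vector of color counts in $I$. The coloring *satisfies* $I$ if $N_\chi(I)=r(I)$, and the instance is *feasible* if some coloring satisfies all its intervals. Our results concern the case **k = 3** of the application.

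A *fractional coloring* gives each position $i$ a vector $x_i\in\mathbb R^3$ with

$$x_i\ge0,\qquad x_{i,1}+x_{i,2}+x_{i,3}=1. \tag{1}$$

Write $x(I)=\sum_{i\in I}x_i$, and let $\mathcal P$ be the polytope of fractional colorings such that

$$x(I)=r(I)\qquad\forall I\in\mathcal I. \tag{2}$$

Every feasible instance has $\mathcal P\neq\emptyset$. We ask how much of a consistent data set an efficient algorithm can explain exactly.

### 1.1 Previous and Related Work

Althaus et al. [1] introduced the problem, together with an error-minimizing version for noisy data, and solved the two-color case. Althaus, Canzar, Elbassioni, Karrenbauer and Mestre [2] proved NP-completeness when k is part of the input. They also rounded any point of $\mathcal P$ to a coloring that meets all requirements within ±1 and satisfies each interval with a probability $\gamma_k$. For three colors, $\gamma_3=5/16$.

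Byrka, Karrenbauer and Sanità [6] proved NP-completeness for three colors. They further showed that, for some $\epsilon>0$, it is NP-hard to satisfy a $1-\epsilon$ fraction of a feasible instance. To our knowledge, $5/16$ and $1-\epsilon$ have remained the best bounds. Without the feasibility promise, Canzar et al. [7] gave an $O(\sqrt{|\mathrm{OPT}|})$-approximation for constant k and showed APX-hardness for two colors. Parameterized algorithms appear in [14].

Our lower bound passes through linear equations in three variables. The tight hardness results of Håstad [13] over finite abelian groups, and of Guruswami and Raghavendra [11] over the integers, concern *almost* satisfiable systems. They must, because satisfiable systems can be solved efficiently. Bhangale and Khot [4] obtained tight hardness for satisfiable systems over non-abelian groups. We keep the integers and restrict the values of the variables instead.

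Several of our tools have precedents. Rounding each coordinate with its own random shift is used in apportionment, where it may miss the prescribed total [8]. Coordinating choices through a common random order is the min-hash idea [5]. The layered form of Label Cover is due to Dinur et al. [9]. The constant 3/4 in our linearity test is the one given by Pollard's inequality [15]; see [10] for a version with subgroups. Our analysis of the test adapts Hamidoune's method of atoms [12] and the use of submodularity for such inequalities, as in Tao [17].

### 1.2 Contributions of This Paper

In Section 2 we round any point of $\mathcal P$ so that each interval is satisfied with probability at least 5/6. The ±1 guarantee of [2] is retained.

In Section 3 we apply the same rounding to noisy data, where $\mathcal P$ may be empty. It yields total deviation at most $\frac43\mathrm{OPT}+\frac13m$.

Section 4 contains the main result: on feasible instances it is NP-hard to exceed 5/6 by any constant. Thus, unless P = NP, no polynomial-time method has a better worst-case constant than rounding $\mathcal P$, and the promise of an integral solution is worth no more than that of a fractional one. The proof also shows, with no complexity assumption, that 5/6 is the best constant that follows from $\mathcal P\ne\emptyset$. Along the way we obtain a tight threshold of 3/4 for satisfiable tripartite systems of integer equations in which one class of variables is restricted to few values.

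## 2 A 5/6 Guarantee

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors of $\mathbb R^3$.

**Theorem 1.** *Let $k=3$. Given a fractional coloring $x$, we can compute in polynomial time a probability distribution on $O(n^2)$ colorings $\chi$ with the following properties for every $I\in\mathcal I$.*

- (P1) *If $x(I)=r(I)$, then always $N_\chi(I)-r(I)=\mathbf e_c-\mathbf e_{c'}$ for some colors $c,c'$, possibly equal.*
- (P2) *If $x(I)=r(I)$, then $I$ is satisfied with probability at least $5/6$.*
- (P3) *In all cases, $\mathbb E\|N_\chi(I)-r(I)\|_1\le\frac43\|x(I)-r(I)\|_1+\frac13$.*

If $x\in\mathcal P$, the best of these colorings therefore satisfies at least 5/6 of the intervals. The same holds with nonnegative weights. We prove (P1) and (P2) here and (P3) in Section 3.

The idea is to round the prefix sums of each color separately. The three rounded values have the correct total with probability 3/4. Otherwise the total is off by one, and there are always two colors in which it can be repaired.

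For $t=0,\dots,n$ let $X(t)=\sum_{i\le t}x_i$. Choose $\theta_1,\theta_2$ independently and uniformly from $[0,1)$, and put $\theta_3=\frac32-\theta_1-\theta_2$. Define

$$Z(t)=\lfloor X(t)+\theta\rfloor,\qquad g(t)=X(t)+\theta-Z(t),\qquad s(t)=t-\sum_cZ_c(t).$$

The integer $s(t)$ equals $\sum_cg_c(t)-\frac32$, so it lies in $\{-1,0,1\}$. It is $-1$ when $g_1(t)+g_2(t)\le\frac12$, and $1$ when $g_1(t)+g_2(t)>\frac32$. Since $(g_1(t),g_2(t))$ is uniform in the unit square,

$$\Pr[s(t)=1]=\Pr[s(t)=-1]=\tfrac18. \tag{3}$$

By (1), the difference $Z(t)-Z(t-1)$ is the indicator vector of a set $S_t$ of colors, and

$$|S_t|=1+s(t-1)-s(t). \tag{4}$$

A *positive run* is a maximal sequence of consecutive times with $s=1$. A *negative run* is defined likewise with $s=-1$. We give every run a pair of colors.

- A positive run that is immediately followed by a time $t$ with $s(t)=0$ gets $S_t$.
- A negative run that starts at a time $t\ge1$ with $s(t-1)=0$ gets $S_t$.
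- Every other run gets $\{1,2\}$.

These sets are indeed pairs, by (4). Now draw one uniformly random order of the three colors. Each positive run selects the earlier color of its pair, and each negative run selects the later one. Put $\varphi(t)=s(t)\mathbf e_c$ if $t$ lies in a run that selected $c$, and $\varphi(t)=0$ if $s(t)=0$. Let $\hat Z(t)=Z(t)+\varphi(t)$.

**Lemma 1.** *For every $t\in[n]$, the difference $\hat Z(t)-\hat Z(t-1)$ is a unit vector.*

*Proof.* The difference is integral and its entries add up to 1, so it suffices to show that it is nonnegative. This is clear if $s(t-1)\le s(t)$, because then $\varphi(t-1)\le\varphi(t)$.

If $(s(t-1),s(t))$ is $(1,0)$ or $(0,-1)$, then $\varphi$ decreases by one in a single color, which belongs to $S_t$ by construction. If it is $(1,-1)$, then $S_t$ contains all three colors. Both runs involved have the pair $\{1,2\}$, so they select different colors. □

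We color position $t$ with the color $c$ for which $\hat Z(t)-\hat Z(t-1)=\mathbf e_c$. For $I=\{a+1,\dots,b\}$ this gives

$$N_\chi(I)=Z(b)-Z(a)+\varphi(b)-\varphi(a). \tag{5}$$

The vectors $Z(t)$ are constant on the cells of an arrangement of $O(n)$ lines in the square of possible $(\theta_1,\theta_2)$. There are $O(n^2)$ cells and six orders, so the whole distribution can be listed in polynomial time.

**Lemma 2.** *Fix $\theta$. If $s(a)=s(b)\ne0$, then $\varphi(a)=\varphi(b)$ with probability at least $1/3$. Consequently (P1) and (P2) hold.*

*Proof.* Any two pairs of colors have a common member. With probability 1/3 that color is first in the order, and with probability 1/3 it is last. This proves the first claim for both signs.

If $x(I)=r(I)$, then $X(b)-X(a)$ is integral. Hence $Z(b)-Z(a)=r(I)$ and $s(a)=s(b)$, and (5) gives (P1). By (3), the interval is satisfied with probability at least $\frac34+\frac14\cdot\frac13=\frac56$. □

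## 3 Minimum Deviation

Noisy measurements often make $\mathcal P$ empty. One then seeks a coloring of small *deviation* $\sum_{I\in\mathcal I}\|N_\chi(I)-r(I)\|_1$. Let OPT be the smallest deviation of any coloring.

**Theorem 2.** *For $k=3$, a coloring of deviation at most $\frac43\mathrm{OPT}+\frac13m$ can be found in polynomial time. Unless P = NP, no polynomial-time algorithm guarantees deviation $\rho\cdot\mathrm{OPT}+(\frac13-\epsilon)m$, for any constants $\rho$ and $\epsilon>0$.*

**Lemma 3.** *The rounding of Section 2 has property (P3).*

*Proof.* Let $I=\{a+1,\dots,b\}$ and $d=x(I)-r(I)$. The entries of $d$ add up to zero. Each $\theta_c$ is uniform modulo 1, so $Z_c(b)-Z_c(a)$ is the floor or the ceiling of $x(I)_c$ and has mean $x(I)_c$. As $r(I)$ is integral,

$$\mathbb E\|Z(b)-Z(a)-r(I)\|_1=\|d\|_1.$$

Let $\beta=\Pr[s(a)=s(b)\neq0]$. We have $s(a)=-1$ exactly when $g(a)$ lies in the triangle $\Delta=\{g\ge0:\sum_cg_c=\frac12\}$. If $g(a)+d$ also lies in $\Delta$, then it equals $g(b)$, and $s(b)=-1$.

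For $\|d\|_1\le1$, the set $\Delta\cap(\Delta-d)$ is a copy of $\Delta$ scaled by $1-\|d\|_1$. Therefore $\Pr[s(a)=s(b)=-1]\ge(1-2\|d\|_1)/8$, a bound that is trivial for larger $d$. The same argument applies to $s=1$, so $\beta\ge(1-2\|d\|_1)/4$. By (3) and Lemma 2,

$$\mathbb E\|\varphi(b)-\varphi(a)\|_1\le\tfrac14+\tfrac14-\tfrac23\beta\le\tfrac13+\tfrac13\|d\|_1.$$

The lemma now follows from (5). □

*Proof of Theorem 2.* Minimize $\sum_I\|x(I)-r(I)\|_1$ subject to (1) by linear programming, and return the best coloring from Theorem 1.

For the lower bound, note that a feasible instance has $\mathrm{OPT}=0$ and that every unsatisfied interval contributes at least 2 to the deviation. An algorithm with the stated guarantee would thus satisfy a $\frac56+\frac\epsilon2$ fraction of every feasible instance. Theorem 3 below rules this out unless P = NP. □

We do not claim that the factor 4/3 is optimal.

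## 4 Hardness

**Theorem 3.** *Let $k=3$ and $\epsilon>0$. It is NP-hard to distinguish feasible instances from instances in which no coloring satisfies more than a $\frac56+\epsilon$ fraction of the intervals. Moreover, there are instances of the second kind with $\mathcal P\ne\emptyset$. Both statements hold for unweighted, pairwise distinct intervals.*

Our rounding loses at two points: the separate roundings have the right total with probability only 3/4, and two repairs may agree with probability only 1/3. We show that both losses are unavoidable. Sections 4.1 and 4.2 treat the first, in the language of linear equations. Section 4.3 treats the second.

### 4.1 A Linearity Test over the Integers

Suitably rounded real linear functions pass a test of the form $A(z)+B(y)=C(y+z)$ with probability about 3/4. We show that passing with noticeably larger probability forces a rational slope. It is essential that the denominator does not depend on the dimension.

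A finitely supported distribution on $\mathbb Z^L$ is *$(H,\tau)$-flat* if translating it by any $h\in\mathbb Z^L$ with $\|h\|_\infty\le H$ changes it by at most $\tau$ in total variation. Let $Y$ be a finite abelian group with a homomorphism $\mathbb Z^L\to Y$. We write $y+z$ for the sum of $y\in Y$ and the image of $z\in\mathbb Z^L$. Random elements of $Y$ are uniform.

**Lemma 4.** *For every $\epsilon\in(0,\frac1{16}]$ there is a positive integer $Q$, depending only on $\epsilon$, with the following property. Let $\tau=\epsilon^{10}$ and $H\ge Q$, and let $\mathcal D$ be $(H,\tau)$-flat. For $B,C:Y\to\mathbb Z$ put*

$$p(z,j)=\Pr_y[C(y+z)-B(y)=j],$$

*and suppose that $\mathbb E_{z\sim\mathcal D}\max_jp(z,j)\ge\frac34+\epsilon$. Then there are $a\in\mathbb Z^L$ and sets $J_\rho\subset\mathbb R$ of size at most $4/\epsilon^2$, indexed by $\rho\in\{0,\dots,Q-1\}^L$, such that for all $z\in\{0,\dots,H\}^L$ and $j\in\mathbb Z$,*

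$$p(z,j)\ge\tfrac58\quad\Longrightarrow\quad j-\frac{a\cdot z}{Q}\in J_{z\bmod Q}.$$

*Proof.* We replace the graph of $B$ by a nearly extremal object and show that this object is nearly periodic. Expectations over $z$ refer to $\mathcal D$.

*Step 1: a submodular function.* A *density* is a finitely supported function $f:Y\times\mathbb Z\to[0,1]$. For real functions on $Y\times\mathbb Z$ write

$$\|f\|=\mathbb E_y\sum_i|f(y,i)|,\qquad\langle f,g\rangle=\mathbb E_y\sum_if(y,i)g(y,i).$$

The translate of $f$ by $\gamma=(h,j)\in\mathbb Z^L\times\mathbb Z$ is $f^\gamma(y,i)=f(y-h,i-j)$. We call $\gamma$ *short* if $\|h\|_\infty\le H$. The *trace* of $f$ is the function $y\mapsto f(y,C(y))$. For a density $f$ define

$$p_f(z,j)=\mathbb E_yf(y,C(y+z)-j),\qquad\partial f=\mathbb E_z\sum_j\min\{p_f(z,j),\,1-p_f(z,j)\}.$$

Thus $p_f(\gamma)\in[0,1]$ is the mean of the trace of $f^\gamma$, and $\sum_jp_f(z,j)=\|f\|$ for every $z$.

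Let $\wedge$ and $\vee$ denote pointwise minimum and maximum. We have $p_{f\wedge g}+p_{f\vee g}=p_f+p_g$ and $p_{f\wedge g}\le p_f,p_g$. Concavity of $\min\{t,1-t\}$ therefore gives

$$\partial(f\wedge g)+\partial(f\vee g)\le\partial f+\partial g. \tag{6}$$

The inner sum in $\partial f$ lies in $[0,\|f\|]$, so flatness gives

$$\partial f^\gamma\le\partial f+\tau\|f\|\qquad\text{for short }\gamma. \tag{7}$$

The indicator $f_B$ of the graph of $B$ has $\|f_B\|=1$ and $p_{f_B}=p$. Hence $\partial f_B\le2(1-\mathbb E_z\max_jp(z,j))\le\frac12-2\epsilon$.

*Step 2: an extremal density.* Consider $\Psi(f)=\partial f+\epsilon\sqrt{\|f\|}$ on densities with $\|f\|\ge\frac12$. Fix such an $f$ for which $\Psi(f)$ is within $\tau$ of the infimum and $\Psi(f)\le\Psi(f_B)\le\frac12-\epsilon$. Put $b=\|f\|$ and $\kappa=1/(4\epsilon^2)\ge64$. Then

$$\tfrac12+\epsilon\le b\le\kappa. \tag{8}$$

The upper bound follows from $\epsilon\sqrt b\le\frac12$. For the lower bound, fix $z$. If some $p_f(z,j)$ exceeds $\frac12$, its term in the inner sum of $\partial f$ is at least $1-b$. Otherwise the inner sum equals $b\ge1-b$. So $1-b\le\partial f\le\frac12-\epsilon$.

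Call $z$ *popular* if $p_f(z,j)\ge(1+\epsilon)/2$ for some $j$. By the same case distinction, the inner sum is at least $(1-\epsilon)/2$ for every other $z$. Since $\partial f\le\frac12-\epsilon$,

$$\Pr_z[z\text{ is popular}]\ge\epsilon. \tag{9}$$

We use extremality through the following statement.

(∗) *If densities $g,g'$ satisfy $\|g\|=b-t\ge\frac12$ and $\|g'\|=b+t$ with $t\ge0$, and $\partial g+\partial g'\le2\partial f+\kappa\tau$, then $t\le\epsilon^2/2$.*

Indeed, $\sqrt{b-t}+\sqrt{b+t}\le2\sqrt b-t^2/(4b^{3/2})\le2\sqrt b-2\epsilon^3t^2$. It follows that

$$2\Psi(f)-2\tau\le\Psi(g)+\Psi(g')\le2\Psi(f)+\kappa\tau-2\epsilon^4t^2.$$

Hence $2\epsilon^4t^2\le2\kappa\tau=\epsilon^8/2$, which proves (∗).

Call $\gamma$ a *period* if it is short and $\|f-f^\gamma\|\le\epsilon$. By (6) and (7), we can apply (∗) to $f\wedge f^\gamma$ and $f\vee f^\gamma$, with $t=\|f-f^\gamma\|/2$. This gives

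$$\gamma\text{ short and }\|f\wedge f^\gamma\|\ge\tfrac12\quad\Longrightarrow\quad\gamma\text{ is a period}. \tag{10}$$

If $\gamma$ is a sum of two periods, then $\|f\wedge f^\gamma\|\ge b-\epsilon\ge\frac12$ by (8). So *every short sum of two periods is again a period*.

*Step 3: a period in every direction.* Put $\sigma(z,j)=-1$ if $p_f(z,j)>\frac12$, and $\sigma(z,j)=1$ otherwise. Let $u(y,i)=\mathbb E_z\sigma(z,C(y+z)-i)$. Bounding each minimum in $\partial g$ by the branch that is active for $f$, we obtain

$$\partial g\le\partial f+\langle g-f,u\rangle\qquad\text{for every density }g. \tag{11}$$

Let $T=T(\epsilon)$ be a large integer, specified below, and let $Q=T!$. Fix a coordinate unit vector $\mathbf e\in\mathbb Z^L$. By (9) and flatness, there is a point $x$ such that $x+l\mathbf e$ is popular for at least $\epsilon T/2$ indices $l\in[T]$. For each such $l$ choose $\gamma_l=(x+l\mathbf e,j_l)$ with $p_f(\gamma_l)\ge(1+\epsilon)/2$. Let $f_l$ and $u_l$ be the traces of $f^{\gamma_l}$ and $u^{\gamma_l}$.

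We claim that two of the $u_l$ are close. Give functions $\psi$ on $\operatorname{supp}(\mathcal D)\times\mathbb Z$ the squared norm $\mathbb E_z\sum_j\psi(z,j)^2$, and define an operator into $L^2(Y)$ by

$$(\Phi\psi)(y)=\mathbb E_z\,\psi\big(z,\;C(y-x+z)-C(y)\big).$$

We have

$$u_l(y)=\mathbb E_z\,\sigma\big(z,\;C(y-x-l\mathbf e+z)-C(y)+j_l\big).$$

Replacing $z$ by $z+l\mathbf e$ changes this expectation by at most $2\tau$. So $u_l$ is pointwise within $2\tau$ of $1-2\Phi\psi_l$, where $\psi_l(z,j)$ is the indicator of $p_f(z+l\mathbf e,j+j_l)>\frac12$. The norm of $\psi_l$ is at most $\sqrt{2\kappa}$.

The kernel of $\Phi$ is the indicator of $j=C(y-x+z)-C(y)$, so $\Phi$ has Hilbert–Schmidt norm 1. At most $\lambda^{-2}$ of its singular values therefore exceed $\lambda=\tau/(4\sqrt{2\kappa})$. Consequently all $\Phi\psi_l$ lie within $\tau/4$ of a ball of radius $\sqrt{2\kappa}$ in a subspace of dimension at most $\lambda^{-2}$. That ball can be covered by balls of radius $\tau/4$ whose number depends only on $\epsilon$. Choose $T$ so that $\epsilon T/2$ exceeds this number. Then there are $l<l'$ for which $\Phi\psi_l$ and $\Phi\psi_{l'}$ are within $\tau$ in $L^2(Y)$, and so

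$$\mathbb E_y|u_l(y)-u_{l'}(y)|\le6\tau.$$

Let $\omega$ be the density that is supported on the graph of $C$ and has trace $\max\{f_l-f_{l'},0\}$. Then

$$g=f-\epsilon\,\omega^{-\gamma_l}\qquad\text{and}\qquad g'=f+\epsilon\,\omega^{-\gamma_{l'}}$$

are densities, of norms $b-\epsilon\|\omega\|\ge\frac12$ and $b+\epsilon\|\omega\|$. By (11),

$$\partial g+\partial g'\le2\partial f+\epsilon\,\mathbb E_y|u_l(y)-u_{l'}(y)|\le2\partial f+\kappa\tau.$$

Now (∗) gives $\|\omega\|\le\epsilon/2$. Hence

$$\|f^{\gamma_l}\wedge f^{\gamma_{l'}}\|\ge\mathbb E_y\min\{f_l(y),f_{l'}(y)\}=p_f(\gamma_l)-\|\omega\|\ge\tfrac12.$$

By (10), $\gamma_{l'}-\gamma_l$ is a period. As $l'-l$ divides $Q\le H$, repeated addition yields a period $(Q\mathbf e,a_{\mathbf e})$. Let $a$ be the vector of the integers $a_{\mathbf e}$. Adding these periods one at a time shows that $(Qh,a\cdot h)$ is a period for every integer vector $h$ with $Qh\in\{0,\dots,H\}^L$.

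*Step 4: returning to $B$.* By (9), some translate $F$ of $f$ has a trace of mean at least $\frac12$. Put $q(z,j)=\mathbb E_yF(y+z,B(y)+j)$. Then $\sum_jq(z,j)=b$, and subtracting a period from $(z,j)$ changes $q$ by at most $\epsilon$.

Suppose that $p(z,j)\ge\frac58$. Then $q(z,j)\ge\frac12-\frac38=\frac18$. Writing $z=\rho+Qh$ with $\rho=z\bmod Q$, we get $q(\rho,j-a\cdot h)\ge\frac1{16}$. So we may take

$$J_\rho=\{\,i-a\cdot\rho/Q\;:\;q(\rho,i)\ge\tfrac1{16}\,\},$$

which has at most $16\kappa=4/\epsilon^2$ elements. □

### 4.2 Satisfiable Systems of Equations

A *tripartite system* has three disjoint sets of variables $V_1,V_2,V_3$ and a list of equations $v_1+v_2+v_3=b$, with $v_c\in V_c$ and $b\in\mathbb Z_{\ge0}$. Equations may be repeated, and every variable occurs in some equation.

The set $V_1$ is partitioned into *groups*. The variables of a group $G$ occur equally often, and $G$ carries an integer bound $M_G\ge1$. The system is *$D$-bounded* if all the numbers $b$, $|G|$ and $M_G$ are at most $D$. An integer assignment is *$K$-narrow* if it takes at most $KM_G$ distinct values on each group $G$.

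**Theorem 4.** *For all $\epsilon>0$ and $K\ge1$ there is an integer $D$ for which the following two kinds of $D$-bounded tripartite systems are NP-hard to distinguish.*

- (Yes) *There is an integer solution with all values in $[0,D]$, and with values in $[0,M_G]$ on each group $G$.*
- (No) *No $K$-narrow assignment satisfies more than a $\frac34+\epsilon$ fraction of the equations.*

*Moreover, for some $D$ there is a $D$-bounded system that satisfies (No) and has a real solution within the bounds of (Yes).*

The constant 3/4 is optimal for $K\ge2$. Given a real solution $\alpha$ within the bounds, assign $\lfloor\alpha(v)+\theta_c\rfloor$ to $v\in V_c$, with $\theta$ as in Section 2. This assignment is 2-narrow, and the calculation behind (3) shows that it satisfies each equation with probability 3/4.

*Proof.* We may assume $\epsilon\le\frac1{16}$, and it suffices to prove (No) with $4\epsilon$ in place of $\epsilon$.

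We reduce from Label Cover. An instance is a bipartite multigraph $(U,W,E)$ with label sets $\Sigma_U,\Sigma_W$ and a map $\pi_e:\Sigma_W\to\Sigma_U$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $w$ to that of $u$. By the PCP theorem [3] and parallel repetition [16], for every $\eta>0$ there are constant-size label sets for which it is NP-hard to distinguish satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied.

*Parameters.* Take $Q$ and $\tau$ from Lemma 4, and put

$$\ell=\lceil2/\epsilon\rceil,\qquad\delta=\epsilon^2/12,\qquad R=\lceil2/\delta\rceil.$$

For $t\ge2$ let

$$c_t=\int_{\mathbb R}\min\Big\{\Big|\cos\frac{\pi\xi}2\Big|,\frac1{2|\xi|}\Big\}^t\,d\xi.$$

By dominated convergence $c_t\to0$. Fix $t_0\ge2$ such that $KQc_t<\delta$ for all $t>t_0$, and choose $\eta<\epsilon/(\ell Rt_0)^2$. This choice determines the label sets.

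A *chain* is a tuple $e=(e_1,\dots,e_\ell)$ of edges $e_i=(u_i,w_i)$. Its *node in layer* $i\in[\ell]$ is

$$\nu_i(e)=(w_1,\dots,w_i,u_{i+1},\dots,u_\ell),$$

with label set $\Sigma_i=\Sigma_W^i\times\Sigma_U^{\ell-i}$. For $i\le j$, the chain defines a map $\pi_{j,i}:\Sigma_j\to\Sigma_i$, which applies the edge maps in coordinates $i+1,\dots,j$.

Choose multiples $N_1<\dots<N_\ell<N$ of $2Q$ such that

$$N_1>QR^2,\qquad N_j\ge2|\Sigma_j|N_{j-1}/\tau,\qquad N\ge2|\Sigma_\ell|N_\ell/\epsilon.$$

Write $[N]_0=\{0,\dots,N-1\}$.

*The system.* Each node $\nu$ in layer $i$ has a group of variables $A_\nu(x)$, $x\in[N_i]_0^{\Sigma_i}$, with bound $N_i$. These groups form $V_1$. Each chain $e$ has variables $B_e(y)$, $y\in[N]_0^{\Sigma_\ell}$, in $V_2$, and variables $C_e(y)$, $y\in[3N]_0^{\Sigma_\ell}$, in $V_3$.

To generate an equation, choose a chain $e$ and a layer $i$ uniformly. Then choose $x\in[N_i]_0^{\Sigma_i}$, $s\in[N_i]_0$ and $y\in[N]_0^{\Sigma_\ell}$ uniformly. With $z=x+s\mathbf 1$, the equation is

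$$A_{\nu_i(e)}(x)+s+B_e(y)=C_e(y+z\circ\pi_{\ell,i}). \tag{12}$$

We list the equations with multiplicities proportional to their probabilities and discard unused variables. Replacing each variable $C$ by $3N-C$ puts (12) in the required form; we analyze it as written. The system has polynomial size and is $D$-bounded for a constant $D\ge3N$.

*Completeness.* A labeling that satisfies all edges gives every node a label. Let $A_\nu(x)$ be the entry of $x$ at the label of $\nu$. Let $B_e(y)$ and $C_e(y)$ be the entry of $y$ at the label of $\nu_\ell(e)$. This solves (12) within the required bounds.

*Short lists.* Fix a $K$-narrow assignment. For a node $\nu$ in layer $i$, call $a\in\mathbb Z^{\Sigma_i}$ a *slope* of $\nu$ if $a\cdot\mathbf 1=Q$ and, for some real function $\beta$,

$$\Pr_x\big[A_\nu(x)=a\cdot x/Q+\beta(x\bmod Q)\big]\ge\delta. \tag{13}$$

Given its residue $\rho$, we have $x=\rho+Qh$, where $h$ is uniform in $[n']_0^{\Sigma_i}$ and $n'=N_i/Q$ is even.

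A node has fewer than $R$ slopes. Indeed, given $\rho$, the events in (13) for two different slopes $a,a'$ together determine $(a-a')\cdot h$. Their intersection thus has probability at most $1/n'$. The union of $R$ such events would have probability at least $R\delta-R^2/(2n')>1$.

Every slope has at most $t_0$ nonzero entries. To see this, suppose that $a$ has $t>t_0$ of them, and use a standard Littlewood–Offord estimate. The characteristic function of an entry of $h$ has modulus

$$\phi(\xi)=\frac{|\sin\pi n'\xi|}{n'|\sin\pi\xi|}\le\min\Big\{\Big|\cos\frac{\pi n'\xi}2\Big|,\frac1{2n'|\xi|}\Big\}\qquad(|\xi|\le\tfrac12).$$

By Fourier inversion and Hölder's inequality, $a\cdot h$ takes any given value with probability at most

$$\int_0^1\prod_{\sigma:\,a_\sigma\ne0}\phi(a_\sigma\xi)\,d\xi\le\int_0^1\phi(\xi)^t\,d\xi\le c_t/n'.$$

Since $A_\nu$ takes at most $KN_i$ values, the probability in (13) is at most $KQc_t<\delta$, a contradiction.

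*Soundness.* Suppose that the assignment satisfies more than a $\frac34+4\epsilon$ fraction of the equations. Reduce the argument of $C_e$ in (12) modulo $N$. This changes the argument with probability at most $2|\Sigma_\ell|N_\ell/N\le\epsilon$. We can now regard $B_e$ and $C_e$ as functions on $Y=(\mathbb Z/N\mathbb Z)^{\Sigma_\ell}$.

Call layer $i$ *good* for $e$ if, given $(e,i)$, the modified equation holds with probability at least $\frac34+\epsilon$. At least a $2\epsilon$ fraction of the pairs $(e,i)$ are good. As $2/\ell\le\epsilon$, at least an $\epsilon$ fraction of the chains have three good layers.

Fix such a chain, and let $j$ be its highest good layer. The distribution of $z$ in layer $j$ is $(2N_{j-1},\tau)$-flat. Apply Lemma 4 to $B_e$ and $C_e$, with $H=2N_{j-1}$ and the homomorphism $z\mapsto z\circ\pi_{\ell,j}\bmod N$. It gives a vector $a\in\mathbb Z^{\Sigma_j}$. For $i<j$, let $a^{(i)}\in\mathbb Z^{\Sigma_i}$ be obtained by summing $a$ over the fibers of $\pi_{j,i}$.

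We claim that $a^{(i)}$ is a slope of $\nu_i(e)$ for every good $i<j$. For $z=x+s\mathbf 1$ in layer $i$, the vector $z\circ\pi_{j,i}$ has entries in $\{0,\dots,H\}$, and its inner product with $a$ is $a^{(i)}\cdot z$. Because $i$ is good, at least a third of the pairs $(x,s)$ satisfy the modified equation for at least 5/8 of all $y$. Apply the conclusion of Lemma 4 to these pairs, and keep the best element of the relevant set $J_\rho$ for each residue of $z$. This gives a function $\beta$ with

$$\Pr_{x,s}\big[A_{\nu_i(e)}(x)+s=a^{(i)}\cdot z/Q+\beta(z\bmod Q)\big]\ge\tfrac13\cdot\tfrac{\epsilon^2}4=\delta.$$

If $a^{(i)}\cdot\mathbf 1\ne Q$, then for fixed $x$ at most one $s$ in each residue class modulo $Q$ satisfies this equality. Its probability would be at most $Q/N_i<\delta$. So $a^{(i)}\cdot\mathbf 1=Q$, and the terms linear in $s$ cancel. Fixing the best $s$ yields (13) and proves the claim.

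Now label each node independently by choosing a uniformly random slope and then a uniformly random element of its support. Nodes without slopes get arbitrary labels.

For the chain above, take good layers $i<i'<j$. The vector $a^{(i)}$ is nonzero, and every element of its support has a preimage under $\pi_{i',i}$ in the support of $a^{(i')}$. So with probability at least $(Rt_0)^{-2}$, the map $\pi_{i',i}$ sends the label of $\nu_{i'}(e)$ to that of $\nu_i(e)$.

For some fixed pair $i<i'$, this event therefore has probability at least $\epsilon/(\ell Rt_0)^2>\eta$ over a random chain and the random labels. Fix the labels and all edges other than $e_{i'}$ so that the probability remains above $\eta$. Coordinate $i'$ of the two labels then defines a labeling of $W$ and $U$ that satisfies more than an $\eta$ fraction of the edges. This proves the hardness statement.

*The real solution.* Apply the construction to the instance with one vertex on each side, labels $\mathbb Z/q\mathbb Z$ for some $q\ge1/\eta$, and $q$ parallel edges that carry the $q$ cyclic shifts. Every labeling satisfies exactly one edge, so (No) holds. All maps $\pi_{j,i}$ are bijections. Hence setting each variable to the mean of the entries of its argument solves (12) within the bounds. □

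### 4.3 From Equations to Colorings

We now prove Theorem 3. The three values in an equation will be read from the color counts of a prefix of the line. Color counts cannot decrease along the line, and this will force both consistency and narrowness. No intervals need to be spent on enforcing either.

Choose $\eta\le\min\{1,\epsilon/6\}$ with $1/\eta$ an integer, and put

$$T=8\eta^{-4},\qquad\lambda=\eta^2/T^2,\qquad K=4T^3/\eta^3.$$

Take a $D$-bounded system from Theorem 4 with parameters $\eta$ and $K$. Repeated equations are treated as distinct.

**Marks.** We build a sequence of *marks*, each of which has an equation and a type in $\{1,2,3\}$. A *pass* of a variable $v\in V_c$ consists of one mark of type $c$ for each equation that contains $v$. A *block* of $v$ is a sequence of consecutive passes of $v$. Let $\Lambda=T(D!)^T/\eta$.

- Each variable in $V_2\cup V_3$ gets one block of $\Lambda$ passes.
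- For each group $G$ and each tuple $(v_1,\dots,v_T)\in G^T$ there is a *row*. It consists of consecutive blocks of $v_1,\dots,v_T$, each with $\Lambda/(T|G|^{T-1})$ passes.

Concatenate all the rows and the blocks of types 2 and 3, in any order. Every block has at least $1/\eta$ passes, and every variable has exactly $\Lambda$ passes in total. So each equation has $\Lambda$ marks of each type.

**Offsets and intervals.** Each mark has an offset $o\in\mathbb Z^3$, which is zero for the first mark. From one mark to the next, every coordinate of the offset grows by $D$, with two exceptions:

- within a block of type $c$, coordinate $c$ does not change;
- between consecutive blocks in a row of $G$, coordinate 1 grows by $M_G$.

A mark whose equation has right-hand side $b$ is placed at position $b+o_1+o_2+o_3$. At least two coordinates grow by $D$ in each step and $0\le b\le D$, so the positions strictly increase. Let $n$ be the last position.

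Take any two marks with the same equation and different types, at positions $t<t'$ and with offsets $o,o'$. For them we create the interval $\{t+1,\dots,t'\}$ with requirement $o'-o$. This vector is nonnegative, and its entries add up to $t'-t$. All these intervals are distinct, and each equation contributes $3\Lambda^2$ of them. The instance has polynomial size.

**Lemma 5.** *An integer solution within the bounds of (Yes) yields a feasible coloring. A real solution within those bounds yields a point of $\mathcal P$.*

*Proof.* Let $\alpha$ be the solution. To a mark with equation $v_1+v_2+v_3=b$ and offset $o$, attach the vector $(\alpha(v_1),\alpha(v_2),\alpha(v_3))+o$. It is nonnegative, and its entries add up to the position of the mark.

These vectors are nondecreasing along the sequence. Indeed, in each coordinate the value of $\alpha$ changes by at most $D$ in general, by at most $M_G$ within a group $G$, and not at all if the variable stays the same.

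Hence the vectors are the prefix sums, at the marks, of a fractional coloring. If $\alpha$ is integral, they are the prefix sums of a coloring. Two marks of the same equation have vectors that differ by $o'-o$, as required. □

**Lemma 6.** *If the system satisfies (No), then no coloring satisfies more than a $\frac56+6\eta$ fraction of the intervals.*

*Proof.* Fix a coloring $\chi$. The *answer* of a mark at position $t$ with offset $o$ is $N_\chi([t])-o$. Its entries add up to the right-hand side of the mark's equation. An interval is satisfied exactly when its two marks have the same answer.

Choose a uniformly random pass of every variable, independently, and a uniformly random equation. This selects one mark of each type for the equation. Let $p$ be the probability that all three answers coincide. When they do not, at most one of the three pairs agrees. The fraction of satisfied intervals is therefore at most

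$$\tfrac13+\tfrac23p. \tag{14}$$

We construct a random $K$-narrow assignment that satisfies an expected fraction of at least $p-7\eta$ of the equations.

*Consistency.* For $v\in V_c$, let $\alpha(v)$ be coordinate $c$ of the answer at the first mark of the chosen pass of $v$.

Fix $c$, and let $v\in V_c$ be the variable of the random equation. Condition on the equation, on its selected mark of some other type, and on the block that contains the chosen pass of $v$. Let $\xi$ be coordinate $c$ of that other mark's answer.

Coordinate $c$ of the answers is nondecreasing in the block. So if all three answers coincide but $\alpha(v)\ne\xi$, the chosen pass must be the one in which $\xi$ first appears in this block. This has probability at most $\eta$. Summing over $c$, we find that $\alpha$ satisfies the random equation with probability at least $p-3\eta$.

*Rare values.* Call $\xi$ *frequent* for $v\in V_1$ if $\Pr[\alpha(v)=\xi]\ge\eta$. A variable has at most $1/\eta$ frequent values. Given an equation and the values of its other two variables, only one value of $v$ satisfies it. So the probability that the equation is satisfied with a value of $v$ that is not frequent is at most $\eta$.

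*Scattered values.* Fix a group $G$ and write $M=M_G$. Call an integer $\xi$ *heavy* if at least a $\lambda$ fraction of the variables in $G$ have a frequent value within distance $TM$ of $\xi$. Otherwise call it *light*. By double counting, the number of heavy integers is at most $(2TM+1)/(\eta\lambda)\le KM-1$. We claim that, for uniform $v\in G$,

$$\Pr[\alpha(v)\text{ is light and frequent for }v]\le3\eta. \tag{15}$$

Choose a uniformly random row $(v_1,\dots,v_T)$ of $G$ and a random pass in each of its blocks. Let $\xi_i$ be coordinate 1 of the first answer in the $i$th chosen pass. For uniform $i$, the pair $(v_i,\xi_i)$ is distributed as $(v,\alpha(v))$. Since color counts never decrease, the choice of offsets gives

$$\xi_{i'}\ge\xi_i-TM\qquad\text{for }i<i'. \tag{16}$$

The variables $v_i$ are independent and uniform in $G$. We exclude two events.

The first is that, for some $i\ne i'$, a light frequent value of $v_i$ is within $TM$ of a frequent value of $v_{i'}$. Its probability is at most $T^2\lambda/\eta=\eta$.

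The second is that one can choose frequent values at $d=\eta T$ positions of the row so that they strictly increase. To bound its probability, pick a uniformly random frequent value at each position, or 0 if there is none. These picks are independent and identically distributed, so on $d$ given positions they strictly increase with probability at most $1/d!$. If an increasing choice exists on those positions, it is picked with probability at least $\eta^d$. The second event thus has probability at most

$$\binom Td\frac{\eta^{-d}}{d!}\le\Big(\frac{\mathrm e^2}{\eta^3T}\Big)^d\le\eta.$$

Outside the first event, (16) forces those $\xi_i$ that are light and frequent for $v_i$ to increase strictly. Outside the second event as well, there are fewer than $\eta T$ of them. This proves (15).

*Conclusion.* In every group, replace each light value of $\alpha$ by 0. The resulting assignment is $K$-narrow. Given its group, the $V_1$-variable of a random equation is uniform, so (15) applies to it. The new assignment therefore satisfies an expected fraction of at least $p-3\eta-\eta-3\eta$ of the equations.

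By (No), $p\le\frac34+8\eta$. Hence (14) is at most $\frac56+6\eta$. □

Lemmas 5 and 6, applied to the two statements of Theorem 4, prove the two statements of Theorem 3. □

**Remark.** The second statement of Theorem 3 shows that the probability in (P2) cannot be increased by any rounding procedure. This is true whatever its running time, and even if it gives up the ±1 guarantee.
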